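# Hardness of large output feedback BMI programs at fixed accuracy

Claude

*Autonomous unpublished manuscript*

We show that the standard bilinear matrix inequality (BMI) program for output feedback stabilization is NP-hard at an accuracy independent of the size of the plant. Fix $0<\vartheta<1$ and $R\ge1$, and consider plants with $n$ states whose matrices have norm at most one. There are $\epsilon,c>0$, depending only on $\vartheta$ and $R$, for which it is NP-hard to distinguish two cases. In the first, a static gain of norm at most one achieves the decay rate $\epsilon$, with a Lyapunov matrix of condition number at most $1/\vartheta$. In the second, every static gain of norm at most $R$ leaves at least $cn$ unstable modes, and no controller of order at most $cn$, whatever its gain, achieves a complex stability radius $\epsilon/R$. Consequently, static $H_\infty$ synthesis is hard to approximate within any constant factor, even with bounded data and a bounded optimal value. In contrast, if the first case holds and the number of inputs or of outputs is bounded, a stabilizing gain can be computed in polynomial time.

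**Keywords:** Bilinear matrix inequality (BMI); Output feedback synthesis; Reduced-order control; Hardness of approximation; Property (T).

## 1 Introduction

We consider a plant $\dot x=Ax+Bu$, $y=Cx$ with $n$ states, $m$ inputs and $p$ outputs, and the BMI program

$$
\begin{array}{ll}
\text{minimize} & t\\
\text{subject to} & (A+BKC)^TP+P(A+BKC)\preceq 2tP,\\
& \vartheta I\preceq P\preceq I .
\end{array}\tag{1}
$$

The unknowns are $t$, the Lyapunov matrix $P$ and the unstructured gain $K\in\mathbb R^{m\times p}$. The threshold $0<\vartheta\le1$ is fixed. For $\vartheta=1$ this is a semidefinite program, and for $\vartheta<1$ it minimizes the robust spectral abscissa of [5]. Thevenet, Noll and Apkarian [13] compute local solutions of (1), and of the related $H_\infty$ program, for plants with hundreds of states. They point to NP-hardness to explain why global methods do not reach such sizes.

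General BMI feasibility is indeed NP-hard [14], and so is stabilization with interval constraints on the entries of $K$ [4]. For unconstrained $K$, Löfberg [11] recently proved NP-hardness of stabilization, already for a single input. Further hardness and complexity results appear in [1, 3, 10]. In particular, a stabilizing gain may require exponentially many bits [1].

These results do not settle the problem faced in [13]. There the Lyapunov matrix has a prescribed condition number, and a designer needs a stability margin which is visible on the scale of the data. For fixed $\vartheta$ and fixed accuracy, (1) might still be solvable in time polynomial in $n$. To our knowledge, no earlier reduction excludes this. Indeed, Section 5 shows that single-input stabilization becomes easy once a bounded gain with such a margin is promised.

Our main result is that no such approximation scheme exists for any $\vartheta<1$, unless P = NP. Hardness persists if the solver may replace $\vartheta$ by any smaller positive constant, and may use a dynamic controller whose order is a small constant fraction of $n$. The constants we obtain are very small. We make no claim about mere eigenvalue stabilization by gains of unlimited size, so our theorem does not subsume [1, 3, 11].

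The difficulty is that, at a fixed margin, only boundedly many frequency bands are available to encode constraints, while $K$ is a large full matrix. We combine three known tools:

- the PCP theorem [2, 7];
- the spectral gap of a Kazhdan group acting on matrices by conjugation, as used for quantum and dimension expanders [9, 12];
- the decoupling of subsystems placed in separate spectral regions, a classical device which also serves in [3].

The new step is a bounded family of trace inequalities which tests an arbitrary bounded matrix $K$ as if it were diagonal, and which can be realized by sums of closed-loop eigenvalues.

Section 2 states the result and its consequences. The tests are built in Section 3 and turned into a plant in Section 4. Section 5 treats plants with few inputs or outputs.

### Notation

We write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm and $M^*$ for the conjugate transpose. The spectral abscissa is $\alpha(M)$, and

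$$\alpha_\delta(M)=\max\{\operatorname{Re}s:\sigma_{\min}(sI-M)\le\delta\}$$

is the pseudo-spectral abscissa. Eigenvalues are counted with algebraic multiplicity. A plant is *normalized* if $A,B,C$ are rational and have norm at most one.

## 2 Output feedback synthesis at fixed accuracy

### 2.1 *Main result*

A real controller $K(s)=D_K+C_K(sI-A_K)^{-1}B_K$ of order $k\ge0$ gives the closed-loop matrix

$$A_{cl}=\begin{bmatrix}A+BD_KC&BC_K\\B_KC&A_K\end{bmatrix}.$$

Let $T(s)$ be the upper left $n\times n$ block of $(sI-A_{cl})^{-1}$. Away from the eigenvalues of $A_K$ and $A_{cl}$,

$$T(s)=(sI-A-BK(s)C)^{-1}.\tag{2}$$

This is the closed-loop transfer from $w$ to $x$ for $\dot x=Ax+Bu+w$.

**THEOREM 2.1** *Let $0<\vartheta<1$ and $R\ge1$. There exist $\epsilon,c>0$, depending only on $\vartheta$ and $R$, such that it is NP-hard to distinguish normalized plants satisfying* (Y) *from normalized plants satisfying both* (N1) *and* (N2).

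(Y) *Program (1) has a feasible point with $t=-\epsilon$ and $\|K\|\le1$.*

(N1) *For every static gain with $\|K\|\le R$, at least $cn$ eigenvalues of $A+BKC$ have real part at least $\epsilon$.*

(N2) *No controller of order $k\le cn$ satisfies both $\alpha(A_{cl})<\epsilon$ and $\|T(s)\|\le R/\epsilon$ for all $\operatorname{Re}s\ge\epsilon$.*

Notice that (N2) puts no bound on the controller matrices. The reduction is deterministic. It produces square plants with a bounded number of nonzero entries in each row and column.

### 2.2 *Consequences for three design programs*

If $F^TP+PF\preceq2tP$ and $\vartheta I\preceq P\preceq I$, then

$$\|e^{uF}\|\le\vartheta^{-1/2}e^{tu}\quad(u\ge0),\qquad \|(sI-F)^{-1}\|\le\frac{\vartheta^{-1/2}}{\operatorname{Re}s-t}\quad(\operatorname{Re}s>t).\tag{3}$$

Let $v_\vartheta^k$ be the infimum in (1) when $A+BKC$ is replaced by $A_{cl}$ and the controller has order $k$.

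**COROLLARY 2.2** *For normalized plants, each of the following distinctions is NP-hard.*

1) *Given $0<\vartheta'\le\vartheta<1$, for suitable constants $\epsilon,c>0$: between $v^0_\vartheta\le-\epsilon$, and $v^k_{\vartheta'}\ge\epsilon/2$ for all $k\le cn$.*

2) *For a suitable absolute constant $\delta>0$: between $\inf_K\alpha_\delta(A+BKC)\le-2\delta$ and $\inf_K\alpha_\delta(A+BKC)\ge4\delta$.*

3) *Given $M\ge1$, for suitable constants $\gamma,c>0$: between the existence of a stabilizing static gain with $\|T\|_\infty\le\gamma$, and $\|T\|_\infty>M\gamma$ for all stabilizing controllers of order at most $cn$.*

*Proof* 1) Take $R=2/\sqrt{\vartheta'}$. By (3), a feasible point with threshold $\vartheta'$ and $t\le\epsilon/2$ contradicts (N2).

2) Take $\vartheta=1/4$, $R=4$ and $\delta=\epsilon/4$. Then (Y) and (3) give $\alpha_\delta\le-\epsilon+2\delta$, while (N2) gives $\alpha_\delta\ge\epsilon$ for every $K$.

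3) Take $\vartheta=1/4$, $R=2M$ and $\gamma=2/\epsilon$, and use (3) and (N2). □

For controllers of order $n$, $H_\infty$ synthesis reduces to linear matrix inequalities [8]. Part 3) thus gives hardness up to a constant fraction of the order at which the problem becomes convex.

## 3 Testing an unstructured gain

We fix $\vartheta$ and $R$, where $R$ may be taken to be an integer, and put

$$R_1=72R,\qquad \beta=\frac1{4R_1},\qquad\vartheta_1=\frac{1+\vartheta}2 .$$

Further parameters will be chosen in the order $(h,\delta)$, $\rho$, $\Omega$. A *constant*, including one implied by $O(\cdot)$, may depend on $\vartheta$, $R$ and the parameters already chosen. It never depends on the formula being encoded or on the controller.

### 3.1 *Gap satisfiability*

Consider 3-CNF formulas in $\nu$ variables, where each clause has three distinct variables and each variable occurs in exactly five clauses. We use the following form of the PCP theorem.

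**THEOREM 3.1** ([2, 7]) *There is a rational $0<\eta<1/2$ such that it is NP-hard to distinguish satisfiable formulas of this type from those in which every assignment violates at least a fraction $2\eta$ of the clauses.*

We call formulas of the second kind *far*. Truth values are encoded as $\pm1$. If clause $e$ has variables $v_1(e),v_2(e),v_3(e)$ and is violated by the pattern $\sigma\in\{\pm1\}^3$, we put

$$\psi_e(\xi)=\prod_{j=1}^3\left(1+\sigma_j\xi_{v_j(e)}\right)^2,\qquad\xi\in\mathbb R^\nu .$$

This polynomial is nonnegative, and vanishes at every assignment satisfying $e$.

**LEMMA 3.2** *The clauses can be partitioned in polynomial time into at most $104$ classes, each consisting of clauses with disjoint variables and a common pattern $\sigma$. If the formula is far, then for every $\xi\in\mathbb R^\nu$ some class $\mathcal G$ satisfies*

$$\sum_{e\in\mathcal G}(\psi_e(\xi)-\eta)\ge\eta\nu/63 .\tag{4}$$

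*Proof* A clause shares variables with at most 12 others. Color the clauses greedily with 13 colors, and split each color according to the 8 patterns.

Round $\xi$ to its signs, sending zero to $1$. A clause violated by this assignment has $\psi_e(\xi)\ge1$. There are $5\nu/3$ clauses, so the sum of $\psi_e(\xi)-\eta$ over all of them is at least $5\eta\nu/3$. Since $5/312>1/63$, some class satisfies (4). □

### 3.2 *Averaging over a Kazhdan group*

Let $\Gamma$ be the group generated by the $3\times3$ elementary matrices over $\mathbb Z[z]$. It has Kazhdan's property (T), by a theorem of Shalom and Vaserstein which is contained in [6, Theorem 1.1]. That is, there are a finite generating set $\mathcal S_0$ and $\kappa_0>0$ such that

$$\max_{g\in\mathcal S_0}\|\pi(g)X-X\|\ge\kappa_0\|X\|\tag{5}$$

for every unitary representation $\pi$ and every vector $X$ orthogonal to the invariant vectors.

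Let $q\ge\nu$ be prime, and let $\mathcal P$ be the projective plane over $\mathbb F_q$. It has $\ell=q^2+q+1$ points. Evaluating $g\in\Gamma$ at $z=v$ modulo $q$ gives $g(v)\in SL_3(\mathbb F_q)$. Thus $\Gamma$ acts on $\{1,\dots,\nu\}\times\mathcal P$ by $(v,x)\mapsto(v,g(v)x)$. Let $U_g$ be the corresponding permutation matrices, of size $N=\nu\ell$. They commute with every matrix $D_\xi=\operatorname{diag}(\xi)\otimes I_\ell$.

**LEMMA 3.3** *For every $\delta>0$ there is a finite list $\mathcal S$ of elements of $\Gamma$, depending only on $\delta$, with the following property. If $q\ge\max\{\nu,4/\delta\}$ and $X\in\mathbb R^{N\times N}$, there is $\xi\in\mathbb R^\nu$ with $\|D_\xi\|\le\|X\|$ and*

$$\Big\|\frac1{|\mathcal S|}\sum_{g\in\mathcal S}U_g^TXU_g-D_\xi\Big\|_F\le\delta\|X\|\sqrt N .$$

*Proof* Let $\pi(g)X=U_gXU_g^T$, acting on matrices with the Frobenius norm, and let $\bar X$ be the projection of $X$ onto the invariant matrices. By (5), the self-adjoint operator

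$$\frac1{4|\mathcal S_0|}\sum_{g\in\mathcal S_0}\left(2I+\pi(g)+\pi(g^{-1})\right)$$

has spectrum in $[0,1-\kappa_0^2/(4|\mathcal S_0|)]$ on the orthogonal complement of the invariant matrices. Expanding a sufficiently high power of it, we obtain a list $\mathcal S$ whose average is within $\frac\delta2\|X\|_F\le\frac\delta2\|X\|\sqrt N$ of $\bar X$.

We now identify $\bar X$. For $v\ne v'$, the map $g\mapsto(g(v),g(v'))$ is onto $SL_3(\mathbb F_q)^2$, because a polynomial may take arbitrary values at $v$ and $v'$. Moreover $SL_3(\mathbb F_q)$ is doubly transitive on $\mathcal P$. An invariant matrix is therefore constant on each off-diagonal $\ell\times\ell$ block. In each diagonal block it is constant on the diagonal and constant off it. With $J=\mathbf 1\mathbf 1^T/\ell$, this means

$$\bar X=\operatorname{diag}(\xi)\otimes(I-J)+M\otimes J$$

for some $\xi$ and some $\nu\times\nu$ matrix $M$.

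Since $\bar X$ is an average of conjugates of $X$ over a finite permutation group, $\|\bar X\|\le\|X\|$. Hence $\|D_\xi\|,\|M\|\le\|X\|$, and

$$\|\bar X-D_\xi\|_F=\|M-\operatorname{diag}(\xi)\|_F\le2\|X\|\sqrt{N/\ell}\le\tfrac\delta2\|X\|\sqrt N .\qquad\square$$

### 3.3 *The tests*

The expansion of $\psi_e$ consists of the constant 1 and 26 monomials, whose degrees add up to $r=81$. Number the factors of these monomials consecutively. Monomial $j$ then occupies an interval $I_j\subset\{1,\dots,r\}$, and factor $i$ is the variable in some position $\kappa(i)\in\{1,2,3\}$ of the clause:

$$\psi_e(\xi)=1+\sum_{j=1}^{26}f_j\prod_{i\in I_j}\xi_{v_{\kappa(i)}(e)} .$$

The coefficients $f_j$ depend only on $\sigma$.

Define $L\in\mathbb R^{r\times r}$ by $L_{i+1,i}=1$ when $i$ and $i+1$ lie in the same interval, all other entries being zero. Let $b_{\rm in}\in\mathbb R^r$ be the indicator vector of the first indices of the intervals. Let $b_{\rm out}$ have the entry $f_j\beta^{1-|I_j|}$ at the last index of $I_j$, and zeros elsewhere. When applied to block matrices, $L$, $b_{\rm in}$ and $b_{\rm out}$ are tensored with the identity.

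For a matrix $Y$ with $r\times r$ square blocks and $\|Y\|\le R_1$, put

$$\Phi(Y)=(1-\eta)I+b_{\rm out}^TY(I-\beta LY)^{-1}b_{\rm in}.$$

Here $\|\beta LY\|\le1/4$. The identity

$$Y(I-\beta LY)^{-1}-Y'(I-\beta LY')^{-1}=(I-\beta YL)^{-1}(Y-Y')(I-\beta LY')^{-1}$$

shows that, for blocks of size at most $N$,

$$|\operatorname{Tr}\Phi(Y)-\operatorname{Tr}\Phi(Y')|=O\big(\sqrt N\,\|Y-Y'\|_F\big).\tag{6}$$

For block diagonal $Y$ the Neumann series terminates, and

$$\Phi(\operatorname{diag}(Y_1,\dots,Y_r))=(1-\eta)I+\sum_{j=1}^{26}f_j\prod_{i\in I_j}Y_i,\tag{7}$$

with the factors in decreasing order of $i$.

Our gain $K$ will be square of size $m=hN$, where $h\ge r$. We write $K_{aa'}$, $1\le a,a'\le h$, for its $N\times N$ blocks.

**Definition 3.1** A *test* $\tau$ consists of a class $\mathcal G$, distinct indices $a_1,\dots,a_r\in\{1,\dots,h\}$, and elements $g_1,\dots,g_r$ of $\mathcal S$.

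Given a test, put $N_\tau=|\mathcal G|\ell\le N$. For $j=1,2,3$, let $E_j\in\mathbb R^{N\times N_\tau}$ send the basis vector $(e,x)$, $e\in\mathcal G$, $x\in\mathcal P$, to the basis vector $(v_j(e),x)$. Let $W_i\in\mathbb R^{m\times N_\tau}$ have the block $U_{g_i}E_{\kappa(i)}$ in position $a_i$ and zeros elsewhere. We set

$$W=[W_1\ \cdots\ W_r],\qquad K_\tau=W^TKW .$$

The columns of $W$ are orthonormal, so $\|K_\tau\|\le\|K\|$. We always evaluate $\Phi(K_\tau)$ with the pattern $\sigma$ of $\mathcal G$. There are at most $104\,h^r|\mathcal S|^r$ tests, whatever the size of the formula.

**PROPOSITION 3.4** *The constants $h$ and $\delta$ can be chosen so that the following hold.*

1) *If $\xi$ is a satisfying assignment and $K=I_h\otimes D_\xi$, then every $K_\tau$ is diagonal with entries $\pm1$, and $\Phi(K_\tau)=-\eta I$.*

2) *If the formula is far, then for every real $K$ with $\|K\|\le R_1$ some test satisfies $\operatorname{Tr}\Phi(K_\tau)\ge\eta N/100$.*

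*Proof* 1) The off-diagonal blocks of $K_\tau$ vanish because the $a_i$ are distinct. Its $i$th diagonal block is $E_{\kappa(i)}^TD_\xi E_{\kappa(i)}$. By (7), $\Phi(K_\tau)$ is diagonal with entries $\psi_e(\xi)-\eta=-\eta$.

2) Apply Lemma 3.3 to each $K_{aa}$ to obtain $\xi^a$, and put $\xi=h^{-1}\sum_a\xi^a$. Let $\mathcal G$ satisfy (4) for this $\xi$. Choose a test with class $\mathcal G$ uniformly at random. We estimate $\mathbb E\operatorname{Tr}\Phi(K_\tau)$ in three steps.

First, for $i\ne j$,

$$\mathbb E\|K_{a_ia_j}\|_F^2\le\frac{\|K\|_F^2}{h(h-1)}\le\frac{R_1^2N}{h-1}.$$

By (6), replacing $K_\tau$ by its block diagonal part changes the expected trace by $O(N/\sqrt h)$. The diagonal blocks are

$$Y_i=E_{\kappa(i)}^TU_{g_i}^TK_{a_ia_i}U_{g_i}E_{\kappa(i)} .$$

Second, the trace of (7) is defined and is $O(N)$ whether or not the $a_i$ are distinct. Independent uniform indices fail to be distinct with probability at most $r^2/h$. We may therefore make the $a_i$ independent at a cost $O(N/h)$.

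Third, the $Y_i$ are now independent, and no product in (7) has a repeated index. The expectation is thus obtained by replacing each $Y_i$ by $\mathbb EY_i$. Lemma 3.3 gives

$$\|\mathbb EY_i-E_{\kappa(i)}^TD_\xi E_{\kappa(i)}\|_F\le\delta R_1\sqrt N .$$

Using (6) once more, we arrive at

$$\mathbb E\operatorname{Tr}\Phi(K_\tau)=\ell\sum_{e\in\mathcal G}(\psi_e(\xi)-\eta)+O\big((h^{-1/2}+\delta)N\big),$$

where the implied constant depends only on $R_1$. The first term is at least $\eta N/63$. It remains to take $h$ large and $\delta$ small. □

From now on $h$, $\delta$ and $\mathcal S$ are fixed.

## 4 From the tests to a single plant

### 4.1 *One plant for each test*

For a small rational $\rho>0$, define

$$A_\tau=\begin{bmatrix}-I&\rho b_{\rm in}\\0&\rho^2(1-\eta)I\end{bmatrix},\qquad B_\tau=\begin{bmatrix}\beta L\\\rho b_{\rm out}^T\end{bmatrix}W^T,\qquad C_\tau=\begin{bmatrix}W&0\end{bmatrix}.$$

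This plant has $rN_\tau$ fast states and $N_\tau$ slow states. Its closed-loop matrix is

$$F_\tau=A_\tau+B_\tau KC_\tau=\begin{bmatrix}-I+\beta LK_\tau&\rho b_{\rm in}\\\rho b_{\rm out}^TK_\tau&\rho^2(1-\eta)I\end{bmatrix}.\tag{8}$$

**LEMMA 4.1** *For a sufficiently small constant $\rho$, and $\mu=\rho^2\eta/1000$, the following hold.*

1) *If $\|K\|\le R_1$, then $\|(sI-F_\tau)^{-1}\|\le8$ on $|s|=1/2$, and $F_\tau$ has exactly $N_\tau$ eigenvalues inside this circle. If the formula is far, their sum is at least $5\mu N$ for some $\tau$.*

2) *For the gain of Proposition 3.4 1) and every $\tau$, there is $P_\tau$ with $\vartheta_1I\preceq P_\tau\preceq I$ and $F_\tau^TP_\tau+P_\tau F_\tau\preceq-4\mu P_\tau$.*

*Proof* 1) For $|s|\le1/2$, the matrix $\Delta(s)=(s+1)I-\beta LK_\tau$ satisfies $\|\Delta(s)^{-1}\|\le4$. At $\rho=0$ the resolvent of $F_\tau$ is therefore bounded by 4 on the circle, and for small $\rho$ it is bounded by 8. Taking a Schur complement,

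$$\det(sI-F_\tau)=\det\Delta(s)\cdot s^{N_\tau}\det\big(I-\rho^2\Sigma(s)/s\big),$$

where $\Sigma(s)=(1-\eta)I+b_{\rm out}^TK_\tau\Delta(s)^{-1}b_{\rm in}$. The function $\Sigma$ is analytic and $O(1)$ on the disk, and $\Sigma(0)=\Phi(K_\tau)$.

For small $\rho$, the last determinant has a single-valued logarithm on the circle, given by the power series. The argument principle then yields $N_\tau$ eigenvalues inside. After integration by parts, their sum is

$$-\frac1{2\pi\mathrm i}\oint_{|s|=1/2}\operatorname{Tr}\log\big(I-\rho^2\Sigma(s)/s\big)\,ds=\rho^2\operatorname{Tr}\Phi(K_\tau)+O(\rho^4N_\tau).\tag{9}$$

For the test of Proposition 3.4 2), this is at least $10\mu N-O(\rho^4N)\ge5\mu N$.

2) Here $K_\tau$ is diagonal. After a permutation, $F_\tau$ is a direct sum of matrices $F$ of size $r+1$, each of the form (8) with scalar blocks. They belong to a finite list of families in $\rho$ which does not depend on the formula.

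As $\rho\to0$, each $F$ tends to $\operatorname{diag}(F^0,0)$ with $\|F^0+I\|\le1/4$. The eigenvalue 0 of this limit is simple. Hence there is a real $S\to I$ with $SFS^{-1}=\operatorname{diag}(F',\lambda)$, $F'\to F^0$ and $\lambda\to0$. By the scalar case of (9), $\lambda=-\rho^2\eta+O(\rho^4)$. For small $\rho$ we have $\lambda\le-2\mu$ and $F'+F'^T\preceq-I\preceq-4\mu I$. The matrix $S^TS/\|S\|^2$ then has the required properties for $F$, and we take the direct sum. □

We fix $\rho$ and add one more plant, which will detect large gains:

$$A_1=-3\mu I_{2m},\qquad B_1=\begin{bmatrix}0\\\mu I\end{bmatrix},\qquad C_1=\begin{bmatrix}I&0\end{bmatrix},\qquad F_1=\mu\begin{bmatrix}-3I&0\\K&-3I\end{bmatrix}.\tag{10}$$

Its transfer function is zero. For $\|K\|\le1$ it satisfies the conclusion of Lemma 4.1 2) with $P_1=I$.

### 4.2 *Assembling the plants*

Number the tests $j=2,\dots,d$, so that $d=O(1)$. For a large integer $\Omega$, put

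$$\mathbf A=\bigoplus_{j=1}^d\begin{bmatrix}A_j&-j\Omega I\\j\Omega I&A_j\end{bmatrix},\qquad \mathbf B=\operatorname{col}_j\begin{bmatrix}B_j\\B_j\end{bmatrix},\qquad\mathbf C=\operatorname{row}_j\begin{bmatrix}C_j&C_j\end{bmatrix},\tag{11}$$

where col and row denote vertical and horizontal concatenation. The number of states satisfies $N\le n=O(N)$.

There is an orthonormal basis of $\mathbb C^2$ in which $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ becomes $\operatorname{diag}(\mathrm i,-\mathrm i)$ and the vector $(1,1)^T$ keeps its coordinates. After the corresponding unitary change of state coordinates, the blocks are indexed by $j=\pm1,\dots,\pm d$, and

$$\mathbf F:=\mathbf A+\mathbf BK\mathbf C=\mathrm i\Omega D+Z,\qquad D=\bigoplus_jjI,\qquad Z_{jj}=F_{|j|},\qquad Z_{jl}=B_{|j|}KC_{|l|}\quad(j\ne l).$$

For $\|K\|\le R_1$ we have $\|Z\|=O(1)$, independently of $\Omega$.

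Suppose in addition that $1\le j\le d$, $|s|\le1$ and $\|(sI-F_j)^{-1}\|=O(1)$. The principal block of $(s+\mathrm ij\Omega)I-\mathbf F$ complementary to block $j$ has an inverse of norm $O(1/\Omega)$. For large $\Omega$, block inversion gives

$$\big((s+\mathrm ij\Omega)I-\mathbf F\big)^{-1}=\big((sI-F_j)^{-1}\oplus0\big)+O(1/\Omega)\tag{12}$$

in the spectral norm. Each of the next three propositions holds for every sufficiently large constant $\Omega$.

### 4.3 *Static gains*

**PROPOSITION 4.2** *If the formula is satisfiable, there are real $K$ and $P$ with $\|K\|\le1$, $\vartheta I\preceq P\preceq I$ and $\mathbf F^TP+P\mathbf F\preceq-2\mu P$.*

*Proof* Take the gain of Proposition 3.4 1). In the complex coordinates, let $P^0=\bigoplus_jP_{|j|}$ and $H=Z^*P^0+P^0Z$. Then $P^0$ commutes with $D$, and $H_{jj}\preceq-4\mu P_{|j|}$.

Define a Hermitian matrix $Q$ by $Q_{jj}=0$ and $Q_{jl}=\mathrm iH_{jl}/(l-j)$. We have $\|Q\|=O(1)$, and $\mathrm i(QD-DQ)$ cancels the off-diagonal blocks of $H$. For $P=P^0+Q/\Omega$,

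$$\mathbf F^*P+P\mathbf F=H+\mathrm i(QD-DQ)+O(1/\Omega)=\bigoplus_jH_{jj}+O(1/\Omega).$$

For large $\Omega$ this is $\preceq-2\mu P$, and $P\succ0$ has condition number at most $1/\vartheta$.

In the original coordinates $\mathbf F$ is real. The real part of $P$ therefore satisfies the same inequality, and its condition number is no larger. We scale it to have norm one. □

**PROPOSITION 4.3** *If the formula is far and $K$ is real with $\|K\|\le R_1$, then at least $4\mu N$ eigenvalues of $\mathbf F$ have real part at least $2\mu$.*

*Proof* Let $j$ be the test provided by Lemma 4.1 1), and integrate (12) over $|s|=1/2$. The two resulting spectral projectors differ by less than one in norm, so they have the same rank. Thus $\mathbf F$ has at most $N$ eigenvalues in the disk of radius $1/2$ about $\mathrm ij\Omega$.

Now multiply (12) by $s$, take the trace and integrate. The real parts of these eigenvalues add up to at least $5\mu N-O(n/\Omega)\ge4\mu N$. Those with real part below $2\mu$ contribute at most $2\mu N$, and each of the others contributes at most $1/2$. The claim follows. □

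Individual eigenvalues of $F_j$ may be extremely sensitive to the coupling. The proof uses only their sum, which is why $\Omega$ need not grow with $n$.

### 4.4 *Dynamic controllers of arbitrary gain*

**PROPOSITION 4.4** *There is a constant $c_0>0$ with the following property. Suppose the formula is far, and a controller of order $k$ for (11) satisfies $\alpha(A_{cl})<\mu$ and $\|T(s)\|\le R/\mu$ on $\operatorname{Re}s\ge\mu$. Then $k\ge c_0N$.*

*Proof* We first extract a bounded static gain. Choose $t\in[2\mu,3\mu]$ such that $s_0=t+\mathrm i\Omega$ is not an eigenvalue of $A_K$. Put

$$K_0=K(s_0),\qquad V=(s_0I-\mathbf A)^{-1},\qquad G=\mathbf CV\mathbf B .$$

Block $j=1$ contributes nothing to $G$, so $\|G\|=O(1/\Omega)$. By (2), the matrix $I-GK_0$ is invertible, and

$$T(s_0)=V+V\mathbf BH\mathbf CV,\qquad H=K_0(I-GK_0)^{-1}.$$

By (10), the lower left part of the diagonal block $j=1$ of $T(s_0)$ equals $\mu H/(t+3\mu)^2$. Hence $\|H\|\le36R$. Since $K_0=H(I+GH)^{-1}$, we get $\|K_0\|\le72R=R_1$ for large $\Omega$.

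Let $K_1$ be the entrywise real part of $K_0$, and let $\mathbf F=\mathbf A+\mathbf BK_1\mathbf C$. Then $\|K_1\|\le R_1$, so Proposition 4.3 applies. Moreover $\|(s_0I-\mathbf F)^{-1}\|=O(1)$ by (10) and (12). We now fix $\Omega$, and allow constants to depend on it.

The difference

$$K(s)-K_1=C_K\left[(sI-A_K)^{-1}-\operatorname{Re}\,(s_0I-A_K)^{-1}\right]B_K$$

has rank at most $k$. Consider

$$M(s)=(sI-\mathbf F)T(s)=I+\mathbf B(K(s)-K_1)\mathbf CT(s).$$

This function is analytic on $\operatorname{Re}s\ge\mu$. There $M(s)-I$ has rank at most $k$, including at the eigenvalues of $A_K$ by continuity. Thus at most $k$ eigenvalues of $M(s)$ differ from 1. Since $\|M(s)\|\le c_1|s+1|$ for a constant $c_1\ge1$, the function

$$\varphi(s)=\frac{\det M(s)}{(c_1(s+1))^k}$$

is analytic and bounded by one on this half-plane.

On the other hand,

$$M(s_0)^{-1}=(s_0I-\mathbf A-\mathbf BK_0\mathbf C)(s_0I-\mathbf F)^{-1}$$

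has norm $O(1)$, and at most $k$ of its eigenvalues differ from 1. Therefore $|\varphi(s_0)|\ge c_2^{-k}$ for a constant $c_2>1$.

Finally, $\det M(s)=\det(sI-\mathbf F)\det T(s)$. So $\varphi$ vanishes, with multiplicity, at the eigenvalues $\lambda$ given by Proposition 4.3. Dividing out the Blaschke factors of the half-plane, we obtain

$$|\varphi(s_0)|\le\prod_\lambda\frac{|s_0-\lambda|}{|s_0+\bar\lambda-2\mu|}.$$

Here $s_0$ and $\lambda$ are $O(1)$, and

$$|s_0+\bar\lambda-2\mu|^2-|s_0-\lambda|^2=4(t-\mu)(\operatorname{Re}\lambda-\mu)\ge4\mu^2 .$$

Each factor is thus at most a constant $0<c_3<1$. We conclude that $c_2^{-k}\le c_3^{4\mu N}$, which is the claim. □

The reduction can now be summarized as follows.

**Reduction from gap satisfiability to program (1)**

> 1. Partition the clauses as in Lemma 3.2, and find the least prime $q\ge\max\{\nu,4/\delta\}$.
> 2. List the tests and form their plants, together with the plant (10).
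> 3. Assemble $(\mathbf A,\mathbf B,\mathbf C)$ according to (11).
> 4. Return $(A,B,C)=(\mathbf A/a^2,\mathbf B/a,\mathbf C/a)$, where $a$ is an integer constant with $\|\mathbf A\|\le a^2$ and $\|\mathbf B\|,\|\mathbf C\|\le a$.

*Proof of Theorem 2.1* By Bertrand's postulate, $q=O(\nu)$, so $n=O(\nu^3)$. The list $\mathcal S$ and the rational parameters do not depend on the formula. Hence the reduction runs in polynomial time, and its output is normalized.

Put $\epsilon=\mu/a^2$. A controller $(A_K,B_K,C_K,D_K)$ for $(A,B,C)$ corresponds to the controller $(a^2A_K,aB_K,aC_K,D_K)$ for (11), whose closed-loop matrix is $a^2$ times larger. Under this scaling, Proposition 4.2 gives (Y) for satisfiable formulas.

Since $n=O(N)$, there is a constant $c>0$ with $cn<\min\{4\mu,c_0\}N$. For far formulas, Propositions 4.3 and 4.4 then give (N1) and (N2). Theorem 3.1 completes the proof. □

## 5 Plants with few inputs or few outputs

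The plants constructed above have $m=p$ proportional to $n$. We now show that, unless P = NP, both $m$ and $p$ must be unbounded for Theorem 2.1 to hold with $R\ge2$. The idea is to discard gain directions which have little effect on stability. An exact reduction of the gain parameters is used in [10].

**THEOREM 5.1** *Fix rational $\vartheta,\epsilon\in(0,1]$, and let $m_0=\min\{m,p\}$. Given a normalized plant satisfying* (Y), *one can compute a gain $K'$ with $\|K'\|\le2$ and $\alpha(A+BK'C)<-\epsilon/2$. The running time is $(m_0+1)^{O(m_0^2)}$ times a polynomial in the input length, with constants depending only on $\vartheta$ and $\epsilon$.*

*Proof* Let $K$ be as in (Y), and let $F=A+BKC$. Then $\|F\|\le2$ and $\|e^{uF}\|\le\vartheta^{-1/2}e^{-\epsilon u}$. These bounds are invariant under transposition, so we may assume $m=m_0$.

Let $\Pi$ be the orthogonal projector onto the range of $[CB\ \ CAB\ \cdots\ CA^JB]$. The range of $F^jB$ lies in that of $[B\ \cdots\ A^jB]$, so $(I-\Pi)CF^jB=0$ for $j\le J$. For $\operatorname{Re}s\ge-\epsilon/2$, it follows that

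$$\|(I-\Pi)C(sI-F)^{-1}B\|\le\int_0^\infty e^{\epsilon u/2}\min\Big\{\vartheta^{-1/2}e^{-\epsilon u},\ \sum_{j>J}\frac{(2u)^j}{j!}\Big\}\,du .$$

By dominated convergence, this is at most $1/4$ for some $J$ depending only on $\vartheta$ and $\epsilon$. On the same half-plane, $\|C(sI-F)^{-1}B\|\le2/(\epsilon\sqrt\vartheta)$.

Suppose $\|K'-K\Pi\|\le\epsilon\vartheta/8$. Then $\|K'\|\le2$ and $\|(K'-K)C(sI-F)^{-1}B\|\le1/2$. Therefore

$$\det(sI-A-BK'C)=\det(sI-F)\det\big(I-(K'-K)C(sI-F)^{-1}B\big)$$

has no zero with $\operatorname{Re}s\ge-\epsilon/2$.

It remains to find such a $K'$. By Gram–Schmidt and scaling by powers of two, we compute a rational matrix $V$ whose columns are orthogonal, have lengths in $[1,2]$, and span the range of $\Pi$. Then $K\Pi=YV^T$, where $Y$ has at most $m^2(J+1)$ entries, all in $[-1,1]$. Rounding them to multiples of $1/H$, with $H=\lceil16m(J+1)/(\epsilon\vartheta)\rceil$, changes $YV^T$ by at most $\epsilon\vartheta/8$.

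We enumerate the at most $(2H+1)^{m^2(J+1)}$ candidates on this grid. For each, the norm bound and the stability of $A+BK'C+\frac\epsilon2I$ can be checked exactly in polynomial time. At least one candidate passes both checks. □

## 6 CONCLUSION

Program (1) is convex for $\vartheta=1$. For every fixed $\vartheta<1$, we have shown that it is NP-hard at some fixed accuracy, for sparse plants with bounded data. The same construction covers pseudo-spectral abscissa minimization, and $H_\infty$ synthesis up to controller orders linear in $n$. The case for local methods made in [13] therefore holds even when a well conditioned solution is known to exist.

Two questions remain open. The first is whether, under the promise (Y) and with many inputs and outputs, one can efficiently find some stabilizing static gain, with no requirement on its size or robustness. The second is how large the fraction $c$ in Corollary 2.2 3) can be.
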